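# Sharp limits of identifiability under discontinuous spatial confounding in additive risk models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured background risk in spatial epidemiology mixes regional trends with jumps across boundaries whose positions are unknown. We determine, up to logarithmic factors, how accurately an exposure effect can be learned under such confounding in the additive Poisson point process model. The confounder has smoothness $\gamma$ off an unknown set of length $L$ and may depend on exposure in any way. If the exposure has smoothness $\nu<\gamma$, the effect is point identified for every finite $L$. We find its minimax risk as a function of $\nu$, $\gamma$, $L$ and the population size $n$, and give a finite-sample confidence interval of matching length that needs no benchmark covariate. Nonlinearity is essential: for a Lipschitz exposure, two boundary curves make every estimator that is linear in the counts inconsistent in the worst case. Finally, for $\nu\ge1$ and $L$ up to a power of $n$, the effective sample size is at least $n$ when the confounder is known to consist of a trend alone or known to consist of jumps alone. It is $n/L$ when one of these holds but we do not know which, and $n/L^2$ when both are present. No procedure can therefore adapt to both kinds of confounding.

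## 1. Introduction

Additive risk models attribute disease incidence to a mapped exposure and an unobserved background field (Best et al., 2000). The background changes gradually with climate and urbanization, and abruptly at the edges of housing estates and districts. Both kinds of change may be aligned with exposure. Pan (2026) identified this mixture as a central obstacle to risk attribution. In that paper's simulations every point estimator failed once jumps and fine-scale variation were present, and the proposed remedy is to bound the bias by a multiple of the shift caused by a benchmark covariate. Its coverage theorem, however, assumes a confounder in a Gaussian reproducing kernel space, which has no jumps. It remains to decide whether jumps defeat only the estimators in use or destroy information in the data, and if so how much.

Three lines of work bear on this question. The first adjusts for confounding by projection, residualization or filtering (Khan & Calder, 2022; Dupont et al., 2022; Guan et al., 2023), with consistency results when the exposure contains non-spatial noise (Gilbert et al., 2025). The second asks when any consistent estimator exists. Building on Paciorek (2010), Datta & Stein (2026) found the smoothness threshold for jointly Gaussian fields. Huang (2026) extended it to operator-stationary fields and counts, and obtained minimax rates in a spectral model. The third treats confounding that is sparse in a known basis by robust regression or voting (Schur & Peters, 2024; Burman et al., 2025).

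These results do not give the attainable precision when the confounder jumps on an unknown set that may depend on the exposure. Such confounders form a nonconvex class. The theory of Donoho (1994), in which linear estimators and two-point lower bounds are nearly optimal, therefore does not apply.

We make three contributions.

First, we prove a bias inequality that uses only the total length $L$ of the jump set. It gives point identification and a confidence interval valid in finite samples. The covering step is a planar form of the boxing inequality (Gustin, 1960), and the interval inverts multiscale constraints as in Davies et al. (2009).

Second, and mainly, we prove a matching lower bound for every boundary length and every pair of smoothness indices $\nu<\gamma$. The bound already holds for connected polygonal maps. Its proof shows that the fine-scale signal of an exposure effect can be exchanged for random jumps with almost no change in the law of the data. We combine moment matching (Lepski et al., 1999), whose Fourier analogue gives the limits of location estimation under mean-shift outliers (Kotekal & Gao, 2024), with overlap calculations like those for hidden paths (Arias-Castro et al., 2008). We also find the best risk among linear estimators. Cai & Low (2004) showed that these can be suboptimal over nonconvex classes; here they can be inconsistent.

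Third, we find the polynomial cost of not knowing which kind of confounding is present. Pan (2026) observed that no single smoothing scale is best for all exposures. We show that, for one fixed exposure, no procedure at all is rate optimal against both trends and jumps. The nearest analogue we know is the failure of joint adaptation to smoothness and contamination in density estimation (Liu & Gao, 2019).

Section 2 describes the model, Section 3 states the results and Section 4 discusses them. All proofs are in the Appendix.

## 2. Problem Setup and Piecewise Smooth Additive Risk Model

Let $D=[0,1)^2$. A *square* always means a half-open dyadic square $Q\subseteq D$. Its side is $r(Q)$, and an $h$-square has side $h$. We write $\langle\phi,g\rangle=\int_D\phi g$, and $\mathcal H^1$ for length, that is, one-dimensional Hausdorff measure.

The cases form a Poisson process $N$ on $D$ with intensity
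$$
n\,w(s)\,m(s),\qquad m=\beta x+f. \tag{1}
$$
The population size $n\ge3$, the relative population density $w$, with $1\le w\le W$, and the bounded exposure $x$ are known. The effect $\beta$ and the confounder $f$ are unknown. Write $\mathbb P_m$ for the law of $N$. The empirical rate
$$
\hat m(\phi)=\frac1n\int\frac{\phi}{w}\,dN
$$
has mean $\langle\phi,m\rangle$, and its variance is at most $2\|\phi\|_2^2/n$ when $m\le2$.

Fix $\gamma>0$. Let $[g]_\gamma$ be the Hölder seminorm on $[0,1]^2$, the largest Hölder constant of exponent $\gamma+1-\lceil\gamma\rceil$ among the derivatives of order $\lceil\gamma\rceil-1$. It vanishes on the space $\mathcal P$ of polynomials of degree less than $\gamma$.

We say that $f\in\mathcal F(L,R)$ if there is a relatively closed set $K\subset D$ with $\mathcal H^1(K)\le L$ such that, on each connected component of $D\setminus K$, the function $f$ agrees with some $g$ satisfying $[g]_\gamma\le R$. The parameter space is
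$$
\Theta(L,R)=\{(\beta,f):\ |\beta|\le1,\ f\in\mathcal F(L,R),\ 0\le\beta x+f\le2\}.
$$
The positions and shapes of the boundaries, and the number of pieces, are unrestricted. A regular map of $L^2$ neighbourhoods has boundary length of order $L$. Effects of piecewise smooth covariates can be absorbed in $f$.

Two subclasses describe more orderly maps. In $\Theta^{c}(L,R)$ the set $K\cup\partial D$ is connected. In $\Theta^{\square}(L,R)$ the set $K$ is the interior boundary of a finite partition of $D$ into squares. Thus $\Theta^\square\subset\Theta^c\subset\Theta$. The minimax risk over a class $\Theta'$ is
$$
\mathcal R_n(\Theta')=\inf_{\hat\beta}\sup_{\Theta'}\{\mathbb E(\hat\beta-\beta)^2\}^{1/2}.
$$

We measure local exposure variation as follows. Fix a power of two $k\ge\gamma+2$. For dyadic $h\le 1$, consider the functions $\phi$ with $|\phi|\le1$ that are constant on $h/k$-squares and orthogonal to $\mathcal P$ on every $h$-square. Let $\phi_h$ maximize $\langle\phi,x\rangle$ among them, and put
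$$
S_h=\langle\phi_h,x\rangle,\qquad O_h=\max_{r(Q)=h}\ \inf_{p\in\mathcal P}\ \sup_Q|x-p|.
$$
These are the average and the largest residual variation of exposure at scale $h$. The maximization separates over squares, so $0\le\int_Q\phi_hx\le O_hh^2$ on each $h$-square.

Positive constants $c,C,C_0,\dots$ do not depend on $n,L,R$ or $h$. We write $a\lessapprox b$ if $a\le(\log n)^Cb$ for all large $n$, uniformly in the stated ranges of $L$ and $R$. We write $a\approx b$ if also $b\lessapprox a$.

## 3. Identification and Minimax Risk under Unknown Boundaries

### 3.1 Point Identification in the Presence of Jumps

The contrast $\phi_h$ removes a smooth confounder up to an error of order $Rh^\gamma$. To control what jumps add, define
$$
\mathcal N_{L,h}(g)=\sup\sum_i\Big|\int_{Q_i}g\Big|,
$$
where the supremum is over families of disjoint squares with $r(Q_i)\le h/k$ and $\sum_ir(Q_i)\le L$.

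**Proposition 1.** Let $L\ge1$, $u\in\mathcal F(L,R)$ and $\delta\in\mathbb R$, and suppose that $g=\delta x+u$ is bounded. For every dyadic $h$ and every function $P$ that belongs to $\mathcal P$ on each $h$-square,
$$
|\langle\phi_h,g\rangle-\delta S_h|\le C\{Rh^\gamma+\mathcal N_{L,h}(g-P)+|\delta|LhO_h\}, \tag{2}
$$
where $C$ depends only on $\gamma$.

See Appendix A.1 for the proof.

The middle term in (2) involves $g$, which the data can constrain, and not the unobserved $u$. In particular, apply (2) to the difference of two parameter pairs with the same intensity, so that $g=0$. It follows that $\beta$ is point identified, for all finite $L$ and $R$, whenever $(h^\gamma+hO_h)/S_h\to0$ along some sequence of scales.

### 3.2 Finite-Sample Confidence Intervals

Given $\alpha\in(0,1)$, let $\tau=3\{\log(4n/\alpha)/n\}^{1/2}$ and assume $\tau\le1$. Call $(\beta,f)\in\Theta(L,R)$ *compatible* if $m=\beta x+f$ satisfies
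$$
\begin{aligned}
|\hat m(1_Q)-\langle1_Q,m\rangle|&<\tau\,r(Q)&&\text{for all squares with }r(Q)\ge\tau,\\
|\hat m(\phi_h)-\langle\phi_h,m\rangle|&<\tau&&\text{for }h=2^{-j},\ 0\le j\le n-1.
\end{aligned}\tag{3}
$$
Let $\mathcal C_n(L,R)$ be the closed convex hull of the compatible values of $\beta$.

**Theorem 1.** Let $x$ be any bounded exposure and let $L\ge1$. The interval $\mathcal C_n(L,R)$ covers $\beta$ with probability at least $1-\alpha$ throughout $\Theta(L,R)$. For every realization of the data, and every $h$ in (3) with $S_h>0$ and $C_0LhO_h\le S_h$, its length is at most
$$
C\,\frac{Rh^\gamma+\tau+L\min(h,\tau)}{S_h}.
$$
The constants $C$ and $C_0$ depend only on $\gamma$.

For connected maps there is also a simple point estimator. For dyadic $h\le\ell\le 1$, let $\check\beta$ minimize
$$
t\mapsto\sum_{r(B)=\ell}\big|\hat m(\phi_h1_B)-t\langle\phi_h1_B,x\rangle\big|.
$$
This is a weighted median of slopes computed in blocks of side $\ell$.

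**Proposition 2.** If $L\ge1$, $S_h>0$ and $C_0L\ell O_h\le S_h$, then the root mean squared error of $\check\beta$ on $\Theta^c(L,R)$ is at most $C(Rh^\gamma+\ell^{-1}n^{-1/2})/S_h$.

Both results are proved in Appendix A.2.

### 3.3 The Minimax Risk

The following assumption says that the exposure has smoothness exactly $\nu$, allowing for the logarithms present in Gaussian sample paths.

**Assumption 1.** There are $\nu\in(0,\gamma)$ and $A\ge1$ such that, with $A_h=A\log^A(e/h)$:

(i) $S_h\ge h^\nu/A_h$ for every dyadic $h\le 1$;

(ii) for every $h\in(0,1]$ there is a smooth function $x_h$ on $[0,1]^2$ with
$$
\|x-x_h\|_\infty\le A_hh^\nu,\qquad\|\nabla x_h\|_\infty\le A_hh^{-(1-\nu)_+},\qquad[x_h]_\gamma\le A_hh^{\nu-\gamma}.
$$

By Taylor's theorem, (ii) gives $O_h\le CA_hh^\nu$, so $\beta$ is point identified under Assumption 1. Some such roughness is necessary: if $[x]_\gamma<\infty$ and $R>0$, a small multiple of $x$ can be moved into $f$. From now on constants may depend on $\gamma,\nu,A,W$ and $\|x\|_\infty$.

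**Proposition 3.** Let $x$ be the continuous sample path of a centred stationary Gaussian field whose spectral density is bounded above and below by positive multiples of $(1+|\omega|^2)^{-\nu-1}$, such as a Matérn field of smoothness $\nu<\gamma$. Then Assumption 1 holds almost surely.

See Appendix A.3. We can now state the main result.

**Theorem 2.** Under Assumption 1, uniformly in $L\ge1$ and $0\le R\le n$,
$$
\mathcal R_n\{\Theta^\square(L,R)\}\approx\mathcal R_n\{\Theta(L,R)\}\approx\rho_n(L,R),
$$
where
$$
\rho_n(L,R)=1\wedge\inf_{0<h\le1/L}\frac{Rh^\gamma+n^{-1/2}+L\min(h,n^{-1/2})}{h^\nu}. \tag{4}
$$
For $\alpha\ge1/n$, the length of $\mathcal C_n(L,R)$ is $\lessapprox\rho_n(L,R)$. Every interval with coverage at least $3/4$ on $\Theta^\square(L,R)$ has worst-case expected length $\gtrapprox\rho_n(L,R)$.

The proof occupies Appendices A.4 and A.5.

To read (4), take $R=1$ and put $\kappa=1-\nu/\gamma$. Optimizing separately for the two branches of $\min(h,n^{-1/2})$ gives
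$$
\rho_n(L,1)\asymp\min\Big[1,\ \max\Big\{\Big(\frac n{L^2}\Big)^{-\kappa/2},\frac{L^{1+\nu}}{\sqrt n}\Big\},\ \max\big\{n^{-\kappa/2},L^\nu n^{-(1-\nu)/2}\big\}\Big]. \tag{5}
$$
For fixed $L$ this is $n^{-\kappa/2}$, the rate with no jumps at all. For growing $L$, the middle entry replaces $n$ by $n/L^2$, the population of one neighbourhood in a regular map. On connected maps the weighted median with $\ell\approx1/L$ attains that entry. The last entry matters only when $\nu<1$.

If $L=n^a$, a polynomial rate of convergence is available if and only if
$$
a<\max\Big\{\frac1{2(1+\nu)},\ \frac{1-\nu}{2\nu}\Big\}.
$$
The two expressions cross at $\nu=(\sqrt5-1)/2$.

The term $L\min(h,n^{-1/2})$ in (4) is the cost of not knowing where the boundaries lie. If a connected $K$ were known, discarding the $h$-squares that meet it would remove this term.

### 3.4 Limits of Linear Adjustment

Call an estimator *linear* if it equals $c_*+\hat m(\phi)$ for a nonrandom constant $c_*$ and a nonrandom $\phi\in L^2(D)$. Both may depend on $x,w,n,L$ and $R$. This covers the baseline and augmented estimators of Pan (2026), for any fixed dictionary and benchmark. It also covers differencing and the least squares forms of restricted regression, Spatial+ and spectral filtering, when tuning parameters are chosen without using the outcome.

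**Theorem 3.** Under Assumption 1, uniformly in $L\ge3$ and $0\le R\le n$, the minimax risk among linear estimators over $\Theta(L,R)$ is
$$
\approx\ 1\wedge\inf_{0<h\le1/L}h^{-\nu}(Rh^\gamma+n^{-1/2}+Lh). \tag{6}
$$
Moreover, for any Lipschitz exposure there is $c>0$ such that, for every $n$, every linear estimator has absolute bias at least $c$ at some point of $\Theta(3,0)$.

See Appendix A.6.

Take a Matérn exposure with $\nu=3/2$, a confounder with $\gamma=3$ between boundaries, and fixed $L\ge3$. No choice of dictionary gives a uniformly consistent estimator, yet the minimax rate is $n^{-1/4}$.

### 3.5 The Cost of Not Knowing the Type of Confounding

For point estimation, either one of the bounds $L$ and $R$ can be dispensed with. Given $R$, take $\alpha=1/n$ and use the midpoint of $\mathcal C_n(L',R)$ for the smallest integer $L'\ge1$ that makes it nonempty. When the true pair is compatible, this midpoint and $\beta$ both lie in $\mathcal C_n(\lceil L\rceil,R)$, so the rate (4) is attained. Given $L$, the same argument works along $R'=2^j/n$.

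One cannot dispense with both. Let $\Theta_{\rm S}=\Theta(0,1)$ be the class of smooth confounders, and let $\Theta_{\rm J}=\Theta(L,0)$ be the class of confounders that are polynomial between jumps.

**Theorem 4.** Suppose that Assumption 1 holds with $\nu\ge1$. Uniformly in $1\le L\le n^{\nu/\{2\gamma(1+\nu)\}}$,
$$
\begin{aligned}
\mathcal R_n(\Theta_{\rm J})\lessapprox\mathcal R_n(\Theta_{\rm S})&\approx n^{-\kappa/2},\\
\mathcal R_n(\Theta_{\rm S}\cup\Theta_{\rm J})&\approx(n/L)^{-\kappa/2},\\
\mathcal R_n\{\Theta(L,1)\}&\approx(n/L^2)^{-\kappa/2}.
\end{aligned}
$$

See Appendix A.7.

When $L$ is a positive power of $n$, the union is harder than either class by a power of $n$. Selecting or averaging between a smooth model and a boundary model cannot avoid this loss.

## 4. Discussion and Conclusion

Jumps affect spatial risk attribution in two distinct ways. A fixed amount of boundary can ruin every linear adjustment while leaving identification and the optimal exponent intact. The remedy is a nonlinear estimator. Boundaries whose length grows as a power of the population can remove information from the data themselves, by the amount given in (4). Intervals substantially shorter than (4) require additional information, and this is where benchmarks and negative controls such as those of Pan (2026) are needed.

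The results have limits. The exponents are exact, but we have not determined the powers of $\log n$. The interval $\mathcal C_n$ is defined by a nonconvex feasibility problem, for which we give no efficient algorithm, although the weighted median and the optimal linear estimator are easy to compute. We assume Poisson variation and a finely resolved exposure that is rougher than the confounder between jumps. At a fixed areal resolution identification can fail (Huang, 2026). Overdispersion and exposure measurement error are not treated.

## Appendix: Proofs

Write $M_r$ for the operator that averages over $r$-squares. The average of $p\in\mathcal P$ over a translate of a fixed square is a polynomial in the centre of the translate, with the same top-degree part as $p$. If it vanishes on a $k\times k$ grid, then $p=0$. By scaling and equivalence of norms, on every $h$-square,
$$
\|p\|\le C\|M_{h/k}\,p\|\qquad(p\in\mathcal P), \tag{7}
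$$
in both the supremum norm and the $L^2$ norm.

We use three standard facts about Poisson processes. The first is Bernstein's inequality (Reynaud-Bouret, 2003): if $|\phi|\le1$ and $m\le2$, then
$$
\Pr\Big\{|\hat m(\phi)-\langle\phi,m\rangle|\ge2\|\phi\|_2\sqrt{y/n}+\frac y{3n}\Big\}\le2e^{-y}. \tag{8}
$$
The second, from coupling and from the Hellinger affinity, is
$$
\mathrm{TV}(\mathbb P_m,\mathbb P_{m'})\le\min\big\{nW\|m-m'\|_1,\ \sqrt{nW}\,\|\sqrt m-\sqrt{m'}\|_2\big\}. \tag{9}
$$
For the third, let $m$ be bounded away from zero and let $X$ be bounded and possibly complex. Put
$$
\mathcal L_X=e^{-n\int wX}\prod_{s\in N}\{1+X(s)/m(s)\}.
$$
This equals $d\mathbb P_{m+X}/d\mathbb P_m$ when $X$ is real and $m+X\ge0$. The generating functional of $N$ gives
$$
\mathbb E_m\,\mathcal L_X\overline{\mathcal L_{X'}}=\exp\Big(n\int wX\overline{X'}/m\Big). \tag{10}
$$

### A.1 Proof of Proposition 1

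**Lemma 1.** Let $K$ be relatively closed and let $Q$ be a square with $\mathcal H^1(K\cap Q)<r(Q)/4$. There are disjoint squares $Q_i\subset Q$ with $\sum_ir(Q_i)\le4\mathcal H^1(K\cap Q)$ such that $Q\setminus(K\cup\bigcup_iQ_i)$ lies in one component of $D\setminus K$.

*Proof.* Call a square $Q'$ dense if $\mathcal H^1(K\cap Q')\ge r(Q')/4$. Let the $Q_i$ be the maximal dense subsquares of $Q$. They are disjoint and satisfy the stated bound.

For a nondense square $Q'$ of side $r$, let $\Gamma(Q')$ be the union of the horizontal and vertical cross-sections of $Q'$ that miss $K$. Each coordinate projection of $K\cap Q'$ has measure less than $r/4$. Hence there are cross-sections of both kinds, $\Gamma(Q')$ is connected, and $Q'\setminus\Gamma(Q')$ has area less than $r^2/16$.

If $Q''$ is a nondense child of $Q'$, then $\Gamma(Q'')$ has area greater than $15r^2/64$, so it meets $\Gamma(Q')$. The two sets therefore lie in the same component of $D\setminus K$.

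Now let $s\in Q\setminus(K\cup\bigcup_i Q_i)$. Every subsquare of $Q$ containing $s$ is nondense. A sufficiently small one misses $K$ and so equals its own $\Gamma$. Following the chain of its ancestors shows that $s$ lies in the component containing $\Gamma(Q)$. ∎

*Proof of Proposition 1.* The left side of (2) is $|\langle\phi_h,u\rangle|$. Fix an $h$-square $Q$. Subtracting $P$ from $u$ and $g$ on $Q$ changes neither $\int_Q\phi_hu$ nor the seminorms of the pieces, so we may take $P=0$.

Let $K$ be a jump set for $u$. Put $L_Q=\mathcal H^1(K\cap Q)$ and $J_Q=\sum_{Q'}|\int_{Q'}g|$, where the sum is over the $h/k$-squares in $Q$. Let $c_0\le1/(4k)$ be a small constant. We claim that
$$
\Big|\int_Q\phi_hu\Big|\le C\big\{Rh^{\gamma+2}+I_Q+\min(1,L_Q/h)J_Q+|\delta|O_hhL_Q\big\}. \tag{11}
$$
Here $I_Q=0$ if $L_Q\ge c_0h$, and otherwise $I_Q=\sum_i|\int_{Q_i}g|$ for the squares of Lemma 1.

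If $L_Q\ge c_0h$, then $u=g-\delta x$ gives $|\int_Q\phi_hu|\le J_Q+|\delta|O_hh^2$, which implies (11).

Suppose that $L_Q<c_0h$. Then every $Q_i$ has side less than $h/k$. Almost everywhere on $Q\setminus\bigcup_iQ_i$, the function $u$ equals a single $u^*$ with $[u^*]_\gamma\le R$. Put $g^*=\delta x+u^*$ and $\|g^*\|=\sup_Q|g^*|<\infty$. For any $\chi$ that is constant on $h/k$-squares and satisfies $|\chi|\le1$,
$$
\Big|\int_Q\chi(g-g^*)\Big|\le I_Q+\|g^*\|\sum_ir(Q_i)^2\le I_Q+16L_Q^2\|g^*\|. \tag{12}
$$
On $Q$, the function $g^*$ is uniformly within $\eta=|\delta|O_h+CRh^\gamma$ of a member of $\mathcal P$. Apply (12) to the indicators of the $h/k$-squares and use (7). This gives
$$
\|g^*\|\le C\{\eta+h^{-2}(J_Q+I_Q)+c_0^2\|g^*\|\},
$$
with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0^2\le1/2$ and absorb the last term. Now use (12) with $\chi=\phi_h$. Since $u-u^*=g-g^*$,
$$
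\Big|\int_Q\phi_hu\Big|\le CRh^{\gamma+2}+I_Q+CL_Q^2\{\eta+h^{-2}(J_Q+I_Q)\}.
$$
This implies (11) because $L_Q\le h$.

It remains to sum over $Q$. The squares appearing in $\sum_QI_Q$ have total side at most $4L$. The weights $\min(1,L_Q/h)$ lie in $[0,1]$ and sum to at most $L/h$. Hence the weighted sum of the $J_Q$ is at most the sum of the $\lceil L/h\rceil$ largest of them, which involves $h/k$-squares of total side at most $2kL$. Every side is at most $1/2\le L/2$, so each of these two families splits into boundedly many families of total side at most $L$. Both sums are therefore at most $C\mathcal N_{L,h}(g)$. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* There are at most $4/(3\tau^2)\le n$ squares in (3), and at most $n$ contrasts. With $y=\log(4n/\alpha)$, the threshold in (8) is $2\tau\|\phi\|_2/3+\tau^2/27$. This is less than the corresponding bound in (3). A union bound proves coverage.

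Take two compatible pairs, and let $g=\delta x+u$ be the difference of their rates. Using the union of the jump sets shows that $u\in\mathcal F(2L,2R)$. We have $|g|\le2$ and $|\langle\phi_h,g\rangle|\le2\tau$. For every square of side $r$,
$$
\Big|\int_Qg\Big|\le2r\min(r,\tau),
$$
by (3) when $r\ge\tau$ and by boundedness otherwise. Thus $\mathcal N_{2L,h}(g)\le4L\min(h,\tau)$. Proposition 1 gives
$$
|\delta|S_h\le2\tau+C\{Rh^\gamma+L\min(h,\tau)+|\delta|LhO_h\}.
$$
For $C_0\ge2C$ the last term can be absorbed on the left. ∎

The endpoints of $\mathcal C_n$ are measurable, because the strict inequalities in (3) make them semicontinuous functions of finitely many statistics.

*Proof of Proposition 2.* Call a block bad if it meets $K$, and good otherwise. The connected set $K\cup\partial D$ has length at least $\ell/2$ in the threefold enlargement of each bad block. These enlargements have bounded overlap, so there are at most $CL/\ell$ bad blocks.

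The weights $s_B=\langle\phi_h1_B,x\rangle$ lie in $[0,O_h\ell^2]$ and sum to $S_h$. For large $C_0$, the bad blocks therefore have total weight at most $S_h/4$.

Put $\xi_B=\hat m(\phi_h1_B)-\beta s_B$ and $\Delta=\check\beta-\beta$. By minimality,
$$
0\ge\sum_B(|\xi_B-\Delta s_B|-|\xi_B|)\ge|\Delta|S_h/2-2\sum_{B\text{ good}}|\xi_B|.
$$
On a good block, $(\mathbb E\xi_B^2)^{1/2}\le CRh^\gamma\ell^2+\ell\sqrt{2/n}$. Minkowski's inequality over at most $\ell^{-2}$ blocks completes the proof. ∎

### A.3 Proof of Proposition 3

Write $x=\sum_{j\ge0}X_j$, where $X_0$ contains the frequencies $|\omega|\le1$ and $X_j$ those with $2^{j-1}<|\omega|\le2^j$. Derivatives of $X_j$ of order $i$ have standard deviation at most $C_i2^{j(i-\nu)}$. Dudley's entropy bound, Gaussian concentration and the Borel–Cantelli lemma give, almost surely,
$$
\sup_{[0,1]^2}|\nabla^iX_j|\le C(j+1)^{1/2}2^{j(i-\nu)}\qquad(j\ge0,\ 0\le i\le k),
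$$
with a random finite $C$. Interpolation gives the same bound for $[X_j]_\gamma$, with $\gamma$ in place of $i$. Hence $x_h=\sum_{2^j\le1/h}X_j$ satisfies (ii).

For (i), divide each $h$-square $Q$ into $k$ equal vertical strips. Let $\psi_Q$ equal $2^{1-k}(-1)^i\binom{k-1}i$ on strip $i=0,\dots,k-1$, and zero off $Q$. This function is orthogonal to $\mathcal P$. With $\zeta_Q=h^{-2}\langle\psi_Q,x\rangle$, it follows that $S_h\ge h^2\sum_Q|\zeta_Q|$.

Restricting the spectral integral to $1\le h|\omega|\le2$ and rescaling gives $\operatorname{Var}\zeta_Q\ge ch^{2\nu}$. Also, $\psi_Q$ is a constant times a difference of order $k-1$ of the indicator of one strip. Since $k-1\ge\nu+1$,
$$
|1-e^{\mathrm ih\omega_1/k}|^{2(k-1)}(1+|\omega|^2)^{-\nu-1}\le Ch^{2\nu+2}.
$$
Plancherel's theorem now gives $\operatorname{Var}(\sum_Q a_Q\zeta_Q)\le Ch^{2\nu}\sum_Q a_Q^2$ for all real $a_Q$.

Thus $h^2\sum_Q|\zeta_Q|$ has mean at least $ch^\nu$ and is a maximum of centred Gaussian variables of variance at most $Ch^{2\nu+2}$. It falls below half its mean with probability at most $\exp(-ch^{-2})$. The Borel–Cantelli lemma handles all but finitely many $h$, and $S_h>0$ almost surely for the rest. ∎

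### A.4 Exchanging a Signal for Random Jumps

Let $1/\ell$ be the largest power of two not exceeding $1+L/4$, so that $\ell\asymp1/L$. Call the $\ell$-squares blocks. Their interior boundaries have length $2(1/\ell-1)\le L/2$.

**Lemma 2.** Let $1\le L\le n^{1/(2\nu)}$ and $\epsilon=(\log n)^{-7}$. Suppose that a function $e$ satisfies
$$
\|e\|_\infty\le\epsilon\min(1,Ln^{-1/2}),\qquad\operatorname{osc}_Qe\le\epsilon\{n^{-1/2}+Lr(Q)\}, \tag{13}
$$
the latter for all squares with $\ell n^{-1/2}/2\le r(Q)\le\ell$. Then, for large $n$, there are random functions $u_0,u_1$ with the following properties. Each is bounded by $1/4$. Each is constant on the cells of a random finite partition into squares that refines the blocks and has interior boundary length at most $L$. Finally, uniformly in $L$ and $e$,
$$
\mathrm{TV}\big(\mathbb E\,\mathbb P_{1+u_0},\ \mathbb E\,\mathbb P_{1+e+u_1}\big)\to0 .
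$$

*Proof.* Let $q=\lceil C_1\log n\rceil$, with $C_1$ large enough that $2^{-q}\le\ell^2n^{-2}$ throughout the range of $L$. Put $\lambda=q^{-4}$.

*Step 1: decomposition by scale.* Let $r_0$ be the largest dyadic number not exceeding $\min(\ell,n^{-1/2})$. Put $r_j=2^{-j}r_0$, and stop at the largest dyadic number $r_J$ not exceeding $\ell n^{-1/2}$. The depths $d_j=\log_2(\ell/r_j)$ and the number $J+1$ of scales are at most $q$. Define
$$
v_0=M_{r_0}e,\qquad v_j=M_{r_j}e-M_{r_{j-1}}e,\qquad v=\sum_{j=0}^Jv_j=M_{r_J}e.
$$
We have $r_0/\ell\asymp\min(1,Ln^{-1/2})$ and $n^{-1/2}\le2r_j/\ell$ for all $j$. Hence (13) gives
$$
\|v_j\|_\infty\le C\epsilon\,r_j/\ell,\qquad\|e-v\|_\infty\le C\epsilon n^{-1/2}. \tag{14}
$$

*Step 2: random step functions.* A *type* $i=(B,j)$ consists of a block and a scale. There are at most $q\ell^{-2}$ types.

Starting from $B$, split each retained square into four and keep the two children on one diagonal, chosen by an independent fair coin. After $d_j$ rounds this leaves a union $T$ of $r_j$-squares. Each point of $B$ belongs to $T$ with probability $r_j/\ell$. Put
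$$
X_i=\lambda^{-1}(\ell/r_j)\,v_j1_T.
$$
By (14), for large $n$,
$$
|X_i|\le q^{-2},\qquad\lambda\sum_i\mathbb EX_i=v. \tag{15}
$$
Each round of splitting creates boundary length $2\ell$. So $X_i$ is constant on the cells of a partition of $B$ into squares whose interior boundary length is at most $2\ell q$.

Let $X_i'$ be an independent copy. A square retained in both copies has either no common children or two, each with probability $1/2$, independently of the other squares. The number $Y_d$ of common squares after $d$ rounds is therefore a critical branching process.

For $\theta=8Wq^{-4}$, the numbers $y_d=\mathbb Ee^{\theta Y_d}-1$ satisfy $y_{d+1}=y_d+y_d^2/2$. Since $2qy_0\le1$ for large $n$, induction gives $y_d\le2y_0$ for $d\le q$. Using $nr_j^2\le1$, we obtain
$$
\mathbb E\exp\Big(8Wn\int|X_iX_i'|\Big)\le\mathbb Ee^{\theta Y_{d_j}}\le4. \tag{16}
$$

*Step 3: replacing a derivative by jumps.* Bernstein's polynomial inequality states that $|p'(0)|\le q\sup_{[-1,1]}|p|$ when $\deg p\le q$. By finite-dimensional duality, there is a finitely supported signed measure $\mu=\mu_+-\mu_-$ on $[-1,1]$, of total variation at most $q$, such that $\int p\,d\mu=p'(0)$ for all these $p$. In particular $\mu$ has total mass zero.

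Fix a function $F$ of the data with values in $[0,1]$. Let $G(\psi)$ be its expectation under $\mathbb P_{(1+\psi)_+}$. Suppose that $\|\psi\|_\infty\le1/2$, and take $m=1+\psi$ in (10). The function $a\mapsto\mathbb E_{X_i}G(\psi+aX_i)$ on $[-1,1]$ extends to the entire function
$$
H_i(z)=\mathbb E_m\big[F\,\mathbb E_{X_i}\mathcal L_{zX_i}\big].
$$
By the Cauchy–Schwarz inequality, (10) and (16), we have $|H_i(z)|\le2$ for $|z|\le2$. Its Taylor polynomial of degree $q$ thus approximates it within $2^{1-q}$ on $[-1,1]$.

The directional derivative
$$
\partial_XG(\psi)=\mathbb E_m\Big[F\Big(\int\frac Xm\,dN-n\int wX\Big)\Big]
$$
is linear in $X$. So (15) gives $\lambda\sum_iH_i'(0)=\partial_vG(\psi)$. Consequently, whenever $\|\psi\|_\infty\le1/2$,
$$
\Big|\partial_vG(\psi)-\lambda\sum_i\int\mathbb E_{X_i}G(\psi+aX_i)\,\mu(da)\Big|\le\lambda q\ell^{-2}\cdot q2^{1-q}\le2n^{-2}. \tag{17}
$$

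*Step 4: interpolation.* For $t\in[0,1]$, draw a Poisson collection of triples $(i,a,X)$. For each type $i$, its intensity is the product of $\lambda\{(1-t)\mu_++t\mu_-\}$ and the law of $X_i$. Let $Z_t$ be the sum of the functions $aX$ in the collection, and put
$$
\psi_t=tv+Z_t,\qquad\Phi(t)=\mathbb EG(\psi_t).
$$
There are only finitely many possible triples, so the collection is a finite vector of independent Poisson counts. By (9), $G(tv+Z)$ is Lipschitz in $t$ with constant at most $nW$, whatever $Z$ is. Thus $\Phi$ is Lipschitz and can be differentiated term by term for almost every $t$.

The derivative of a Poisson expectation with respect to its mean is the expected effect of adding one point. Since $\mu$ has total mass zero, this gives
$$
\Phi'(t)=\mathbb E\Big[\partial_vG(\psi_t)-\lambda\sum_i\int\mathbb E_{X_i}G(\psi_t+aX_i)\,\mu(da)\Big].
$$

The number of triples in a block is Poisson with mean at most $\lambda q^2=q^{-2}$. Except with probability at most $\ell^{-2}/q!$, every block has at most $q$ triples. In that case $\|Z_t\|_\infty\le1/4$ and $\|\psi_t\|_\infty\le1/2$, so (17) applies. On the exceptional event the bracket is at most $nW+\ell^{-2}$ in absolute value. Hence
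$$
|\Phi(1)-\Phi(0)|\le2n^{-2}+\ell^{-2}(nW+\ell^{-2})/q!\to0,
$$
uniformly in $F$.

*Step 5: the length constraint.* The splits made by all the triples together define a finite partition into squares, and $Z_t$ is constant on its cells. The expected length added to the block boundaries is at most $\ell^{-2}q^{-2}\cdot2\ell q=O(L/q)$. By Markov's inequality, this length is at most $L/2$ with probability tending to one.

For $t=0,1$, let $u_t$ be $Z_t$ conditioned on this event and on $\|Z_t\|_\infty\le1/4$. The conditioning changes each mixture by $o(1)$ in total variation. By (9) and (14), replacing $v$ with $e$ changes the second mixture by $O(\epsilon)$. ∎

### A.5 Proof of Theorem 2

Write $\rho=\rho_n(L,R)$ and note that $\rho\ge n^{-1/2}$.

*Upper bound.* We may assume $\rho<1$, since $\mathcal C_n\subset[-1,1]$. Take $h\le1/L$ at which the ratio in (4) is at most $\min(1,2\rho)$. Then $h\ge n^{-1/(2\nu)}$. Choose a dyadic $h'\asymp h/(\log n)^C$. Assumption 1 gives $O_{h'}/S_{h'}\le CA_{h'}^2$, so $C_0Lh'O_{h'}\le S_{h'}$ when the power of $\log n$ is large enough.

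Theorem 1 at scale $h'$ shows that the length of $\mathcal C_n$ is $\lessapprox\rho$. For $\alpha=1/n$, take its midpoint, or zero if it is empty. The mean squared error of this estimator is at most the squared length bound plus $4/n$.

*Lower bound.* The classes increase with $L$, and $\rho=1$ for $L\ge n^{1/(2\nu)}$. We may therefore assume $L\le n^{1/(2\nu)}$.

Let $h_0$ be the largest $h\le1/L$ with $Rh^{\gamma-\nu}\le\rho/2$. Then $h_0\ge n^{-C}$, and (4) implies
$$
\rho h^\nu\le2n^{-1/2}+2L\min(h,n^{-1/2})\qquad(0<h\le h_0). \tag{18}
$$
Put $\delta=\rho/(\log n)^{C_2}$, with $C_2$ large. The implicit logarithmic factors below do not depend on $C_2$.

We first remove the coarse part $b$ of $\delta x$. If $h_0<1/L$, take $b=\delta x_{h_0}$. Then
$$
[b]_\gamma\le\delta A_{h_0}h_0^{\nu-\gamma}=2A_{h_0}(\delta/\rho)R\le R.
$$
If $h_0=1/L$, let $b$ be, on each block, the Taylor polynomial in $\mathcal P$ of $\delta x_{h_0}$ at the centre of that block.

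Put $e=\delta x-b$. In both cases Assumption 1 gives $\|e\|_\infty\lessapprox\delta h_0^\nu$, and $|\nabla b|\lessapprox\delta h_0^{-(1-\nu)_+}$ within blocks.

Consider a square $Q$ whose side $r$ is in the range of Lemma 2. Comparing $x$ with $x_r$ gives $\operatorname{osc}_Qx\lessapprox r^{\nu\wedge1}$. Use this and the gradient bound when $r\le h_0$, and the bound on $\|e\|_\infty$ when $r>h_0$. The result is
$$
\operatorname{osc}_Qe\lessapprox\delta\min(r,h_0)^{\nu\wedge1}\le2(\delta/\rho)(n^{-1/2}+Lr).
$$
The last step uses (18) if $\nu\le1$, and $\rho\le1\le L$ if $\nu>1$. Also, (18) gives $\rho h_0^\nu\le4\min(1,Ln^{-1/2})$. Thus $e$ satisfies (13) when $C_2$ is large.

With $u_0,u_1$ from Lemma 2, consider the two priors
$$
(\beta,f)=(0,\ 1+u_0),\qquad(\beta,f)=(\delta,\ 1-b+u_1).
$$
Their rates are $1+u_0$ and $1+e+u_1$, and both priors are supported on $\Theta^\square(L,R)$. For large $n$, the two marginal laws of the data are within $1/4$ in total variation.

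Every estimator therefore errs by at least $\delta/2$ with probability at least $3/8$ under one of the priors. Under the first prior, an interval with coverage $3/4$ contains both $0$ and $\delta$ with probability at least $1/4$. Both lower bounds follow. ∎

### A.6 Proof of Theorem 3

*Upper bound.* Apply Proposition 1 with $g=m$ and $\delta=\beta$. Since $\mathcal N_{L,h}(m)\le2Lh$ and $O_h\le\|x\|_\infty$, the estimator $\hat m(\phi_h)/S_h$ has root mean squared error at most $C(Rh^\gamma+Lh+n^{-1/2})/S_h$. Only scales $h\ge n^{-1/(2\nu)}$ matter in (6), and the zero estimator has risk at most one.

*Lower bound.* We first represent Lipschitz functions as averages of step functions. Let $\|v\|_\infty\le1/2$, and let $v$ have Lipschitz constant at most $\sigma=L/100$. For $U$ uniform on $[0,1)$, put
$$
u(s)=\tfrac12\lfloor2v(s)+4\sigma s_1+U\rfloor-\tfrac12\lfloor4\sigma s_1+U\rfloor.
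$$
Then $\mathbb Eu=v$ and $|u-v|\le1/2$.

Each level set of $v+2\sigma s_1$ lies in a $1$-Lipschitz graph over the $s_2$-axis. So $u$ is locally constant off at most $7\sigma+1$ such graphs and $4\sigma+1$ vertical segments. Their total length is at most $1+\sqrt2+14\sigma\le L$. Hence $(0,1+u)\in\Theta(L,0)$. When $L=3$ there are at most two curves.

Suppose that $c_*+\hat m(\phi)$ has absolute bias at most $\varepsilon$ on $\Theta(L,R)$, and let $0<\delta\le 1$ satisfy $\delta\|x\|_\infty\le1/2$. Compare the bias at $(\delta,1)$ with the average bias at $(0,1+u)$. This gives
$$
|\delta-\langle\phi,\delta x-v\rangle|\le2\varepsilon. \tag{19}
$$
The same bound holds when $\|v\|_\infty\le1/2$ and $[v]_\gamma\le R$, by using the point $(0,1+v)$ directly.

If $x$ is Lipschitz, take $v=\delta x$ for a small constant $\delta$. Then $\varepsilon\ge\delta/2$, which proves the last assertion of the theorem.

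Now let $\varepsilon$ bound the root mean squared error. The variance at $(0,1)$ gives $\|\phi\|_2\le\varepsilon\sqrt{nW}$. Let $\rho$ denote (6), and put
$$
h=1\wedge\{2/(\rho\sqrt n)\}^{1/\nu},\qquad\delta=\rho/(\log n)^{C_2},\qquad v=\delta x_h.
$$
If $h\le1/L$, the definition of $\rho$ gives $\rho h^\nu/2\le Rh^\gamma+Lh$. So either $\rho h^{\nu-\gamma}\le4R$ or $\rho h^{-(1-\nu)_+}\le4L$. If $h>1/L$, the second inequality holds automatically.

For large $C_2$ we therefore have $[v]_\gamma\le R$ or $\|\nabla v\|_\infty\le\sigma$. We also have $\|v\|_\infty\le1/2$ and $\|\delta x-v\|_2\le(nW)^{-1/2}$. Thus (19) gives $\delta\le3\varepsilon$. ∎

### A.7 Proof of Theorem 4

Theorem 2 and (5) give the third line and the upper bound for $\Theta_{\rm S}$. Theorem 2 also gives $\mathcal R_n(\Theta_{\rm J})\lessapprox L^{1+\nu}n^{-1/2}\le n^{-\kappa/2}$. For the lower bound on $\Theta_{\rm S}$, apply (9) to the points $(0,1)$ and $(\delta,1-\delta x_h)$, with $h=n^{-1/(2\gamma)}$ and $\delta=n^{-\kappa/2}/(\log n)^C$.

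It remains to treat the union. Fix a dyadic $h\asymp(L/n)^{1/(2\gamma)}$, so that $h^{\gamma-\nu}\asymp(n/L)^{-\kappa/2}$. The range of $L$ implies $L\le\sqrt n$ and $Lh\le n^{-c}$.

*Lower bound.* Put $\delta=h^{\gamma-\nu}/(\log n)^{C_2}$, $b=\delta x_h$ and $e=\delta x-b$. Let $r$ be the largest dyadic number not exceeding $n^{-1/2}$, and let $\bar e=M_re$. For large $C_2$, Assumption 1 with $\nu\ge1$ gives
$$
(0,1+b)\in\Theta_{\rm S},\qquad\|b\|_\infty=o(1),\qquad\|e\|_\infty=o\big(\sqrt{L/n}\big),\qquad\|e-\bar e\|_\infty=o(n^{-1/2}).
$$
Attach to the $r$-squares independent Bernoulli variables $\xi_Q$ with mean $p=Lr/400$, and put $u=-p^{-1}\sum_Q\xi_Q\bar e\,1_Q$. Then $\|u\|_\infty=o(1)$, and the expected length of the jump set is at most $4p/r=L/100$. So $(\delta,1+u)\in\Theta_{\rm J}$ with probability at least $0.99$. Its rate is
$$
1+b-p^{-1}\sum_Q(\xi_Q-p)\bar e\,1_Q+(e-\bar e).
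$$
By (9), dropping the last term changes the law by $o(1)$. By (10), the chi-squared divergence of the resulting mixture from $\mathbb P_{1+b}$ satisfies
$$
1+\chi^2=\prod_Q\mathbb E\exp\{\theta_Q(\xi_Q-p)(\xi_Q'-p)\},
$$
where $\xi'$ is an independent copy and $0\le\theta_Q\le2Wnr^2\|e\|_\infty^2/p^2=o(1/L)$.

Each exponent has mean zero and absolute value at most one, so each factor is at most $1+\theta_Q^2p^2$. There are $r^{-2}$ factors and $r^{-2}p^2\le L^2$. Hence $\chi^2\to0$. After conditioning the prior on $\Theta_{\rm J}$, the two laws are within $0.01+o(1)$ in total variation. The risk is therefore at least $c\delta$.

*Upper bound: construction.* Allocate the cases at random to $2q+1$ subsamples, where $q=\lceil C\log n\rceil$. These are independent copies of model (1) with $n'=n/(2q+1)$ in place of $n$. Averaging over the allocation at the end removes the randomization without increasing the risk.

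From the first subsample compute the midpoint estimator $\hat\beta_{\rm J}$ for $\Theta_{\rm J}$, and also $\tilde\beta=\hat m(\phi_h)/S_h$. Put $g=m-\tilde\beta x$. By (8), with probability at least $1-1/n$,
$$
|\langle\phi_h,g\rangle|\lessapprox n^{-1/2}. \tag{20}
$$

For dyadic $r\in[1/n,h/k]$, let $\Pi_r$ be the orthogonal projection onto the functions that are constant on $r$-squares and orthogonal to $\mathcal P$ on each $h$-square. Its range has an orthonormal basis $(\varphi_i)$ of size at most $r^{-2}$. From each of the remaining $q$ pairs of subsamples form
$$
\sum_i\{\hat m'(\varphi_i)-\tilde\beta\langle\varphi_i,x\rangle\}\{\hat m''(\varphi_i)-\tilde\beta\langle\varphi_i,x\rangle\}.
$$
Given the first subsample, this has mean $\|\Pi_rg\|_2^2$. Each vector of empirical rates has covariance at most $2/n'$ times the identity, so the variance is at most $4\|\Pi_rg\|_2^2/n'+4/(rn')^2$.

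Let $T_r$ be the median of these $q$ statistics. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-1/n$,
$$
\big|T_r-\|\Pi_rg\|_2^2\big|\le\tfrac12\|\Pi_rg\|_2^2+C/(rn')\qquad\text{for all these }r. \tag{21}
$$

Report $\tilde\beta$ if $|\tilde\beta|\le2$ and $T_r\le(\log n)^{C_3}/(rn)$ for all $r$. Otherwise report $\hat\beta_{\rm J}$. The error never exceeds $3$, so it suffices to work on the events (20) and (21).

*Upper bound on $\Theta_{\rm S}$.* Here (20) gives $|\tilde\beta-\beta|\lessapprox h^{\gamma-\nu}$. Since $\Pi_r$ annihilates functions that belong to $\mathcal P$ on each $h$-square,
$$
\|\Pi_rg\|_2\le Ch^\gamma+|\tilde\beta-\beta|O_h\lessapprox\sqrt{L/n}\le(rn)^{-1/2}.
$$
For large $C_3$ we therefore report $\tilde\beta$, which has the required accuracy.

*Upper bound on $\Theta_{\rm J}$.* The estimator $\hat\beta_{\rm J}$ already has the required risk, so suppose that we report $\tilde\beta$. Then $\|g\|_\infty\le C$ and $\|\Pi_rg\|_2\lessapprox(rn)^{-1/2}$ for all $r$.

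There is an orthogonal decomposition $M_rg=\Pi_rg+M_rP_r$, where $P_r$ belongs to $\mathcal P$ on each $h$-square. Put $P=P_{h/k}$. Applying $M_{h/k}$ to the decomposition and using (7) gives
$$
\|P_r-P\|_2\le C(\|\Pi_rg\|_2+\|\Pi_{h/k}g\|_2),\qquad\|P\|_2\le C\|g\|_2.
$$
Hence $\|M_r(g-P)\|_2\lessapprox(rn)^{-1/2}$ and $\|g-P\|_2\le C$.

Consider a family of squares in the definition of $\mathcal N_{L,h}(g-P)$. Its members of side $r\ge1/n$ have total area at most $Lr$. By the Cauchy–Schwarz inequality, they contribute at most
$$
\sqrt{Lr}\,\|M_r(g-P)\|_2\lessapprox\sqrt{L/n}.
$$
There are $O(\log n)$ such sides. The smaller squares have total area at most $L/n$ and contribute at most $C\sqrt{L/n}$. Thus $\mathcal N_{L,h}(g-P)\lessapprox\sqrt{L/n}$.

Finally, apply Proposition 1 with $\delta=\beta-\tilde\beta$, $u=f$ and $R=0$. The term $|\delta|LhO_h$ can be absorbed because $Lh\le n^{-c}$. Together with (20), this gives
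$$
|\beta-\tilde\beta|\lessapprox h^{-\nu}\sqrt{L/n}\asymp(n/L)^{-\kappa/2}.\qquad∎
$$
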